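# The Computational Power of Almost Symmetric Hopfield Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under synchronous updates, discrete Hopfield nets of polynomial size with polynomially bounded integer weights compute exactly P/poly, while asymmetric nets with the same bounds compute PSPACE/poly. We determine how much asymmetry it takes to pass from one class to the other. Changing a single weight of a Hopfield net by 3 suffices, even if all weights are bounded by a constant. Changes of total magnitude 2 leave the class at P/poly. More generally, let the differences $|w_{ij}-w_{ji}|$ be bounded by the edge multiplicities of a fixed multigraph $G$. Then the class computed is P/poly if no component of $G$ has more edges than vertices, and PSPACE/poly otherwise. We also show that changing one weight by 4 gives PSPACE/poly under every fair update order.

## 1 Introduction

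We study recurrent networks of binary threshold units whose integer weight matrix is symmetric except in a few places. Unless otherwise stated, the units are updated synchronously, and hidden units are allowed.

The two extreme cases are well understood. A symmetric net, or Hopfield net (Hopfield 1982), has a Liapunov function that forces it into a cycle of length one or two, and with polynomially bounded weights this happens in polynomial time (Goles and Olivos 1981; Poljak and Sůra 1983; Goles *et al.* 1985). Orponen (1996) showed that such nets compute exactly P/poly. He also showed that symmetric nets of polynomial size compute all of PSPACE/poly if exponentially large weights are allowed, and observed that asymmetric nets do so with bounded weights. Thus large weights and asymmetry are alternative ways of obtaining the same power. It is natural to ask how much asymmetry is needed to take the place of the large weights.

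The existing constructions do not answer this. In Orponen's simulation, and in its linear size refinement by Šíma *et al.* (2000), the large weights belong to a counter that serves as a clock. One could replace the counter by a free-running asymmetric oscillator, but its weights would have to overpower the net that it drives, so the asymmetry would grow with the net. The PSPACE-completeness proof for majority dynamics on directed graphs (Chistikov *et al.* 2020) also uses an unbounded amount of asymmetry. Goles *et al.* (2016) and Ríos Wilson and Theyssier (2021) obtain PSPACE-completeness for symmetric nets with small weights, but there the computation is driven by an externally imposed update schedule. In the other direction, there are sufficient conditions for the convergence of asymmetric nets, such as self-connections large enough to compensate for the asymmetry (Xu and Kwong 1995). To our knowledge, nets with a bounded total amount of asymmetry have not been classified.

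In this paper we prove that a constant amount suffices, and that the constant is 3. Define the *asymmetry graph* of a net by joining units $i$ and $j$ with $|w_{ij}-w_{ji}|$ parallel edges. For nets of polynomial size and weight whose asymmetry graph is contained in a fixed multigraph $G$, there are three cases.

1. If $G$ is a forest, every trajectory reaches a cycle of length one or two in polynomial time, as in a symmetric net. The class computed is P/poly.
2. If $G$ has a cycle, but no component has more than one, then longer periods occur. They are bounded by a constant, transients are still polynomial, and the class is still P/poly.
3. In all other cases exponentially long periods occur, and the class is PSPACE/poly, even with bounded weights.

The smallest graph of the third kind is a triple edge. The distinctions concerning periods do not depend on any complexity assumption.

The reason for the boundary is an energy balance, established in Section 3. In each oscillation, an edge of the asymmetry graph supplies at most one unit of energy, and an oscillating threshold unit consumes at least one. A triple edge therefore has just enough surplus to keep one additional unit oscillating. In Section 4 we build an entire computer that looks, to the rest of the net, like that one unit. All its state changes take place at ties, which a weak periodic signal resolves alternately upward and downward. Switching at ties on the two sides of a bipartite graph is familiar from the Q2R automaton (Vichniac 1984), and driving a tightly constrained computation by a weak force is the idea of Bennett's (1982) Brownian computers. What has to be achieved here is a simulation with no energy to spare. Section 5 treats asynchronous updates, and asymmetry spread thinly over the whole net.

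## 2 Preliminaries

A *net* has units $1,\dots,p$ with states in $\{0,1\}$, integer weights $w_{ij}$, and integer thresholds $h_i$. The *excitation* of unit $i$ in state $s$ is $\sum_j w_{ij}s_j-h_i$, and $s_i(t+1)=1$ if and only if the excitation at time $t$ is nonnegative. The *size* of the net is $p$, and its *weight* is $\|w\|=\sum_{i,j}|w_{ij}|$. We may assume that $-\sum_j|w_{ij}|\le h_i\le \sum_j|w_{ij}|+1$, since moving a threshold to the nearest point of this range does not affect the dynamics. A *connection* of weight $a$ between $i$ and $j$ means $w_{ij}=w_{ji}=a$.

An input $x\in\{0,1\}^n$ is the initial state of $n$ designated units, and the other units have fixed initial states. The net *accepts* $x$ if it reaches a fixed point in which a designated output unit is on. A language is recognized by a sequence of nets, one for each input length. The classes P/poly and PSPACE/poly consist of the languages decidable in polynomial time and polynomial space, respectively, with polynomial advice (Karp and Lipton 1982). We use two results from Orponen (1996):

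- Nets of polynomial size recognize exactly PSPACE/poly.
- Symmetric nets of polynomial size and weight recognize exactly P/poly.

Multigraphs have no loops, and two parallel edges count as a cycle. A *pseudoforest* is a multigraph in which no component has more edges than vertices, or equivalently, in which each component has at most one cycle. The asymmetry graph of a net is *contained in* $G$ if, apart from isolated vertices, it is isomorphic to a subgraph of $G$. Note that $G$ bounds the magnitudes of the differences $w_{ij}-w_{ji}$ and does not prescribe their signs.

We denote by $\mathrm{PNETS}(G,\mathrm{small})$ the class of languages recognized by sequences of nets of polynomial size and weight whose asymmetry graphs are contained in $G$.

## 3 Convergence of Nets with Little Asymmetry

We apply the Liapunov function of Goles *et al.* (1985) to a symmetric part of the weight matrix, and bound the contribution of the remainder edge by edge.

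**Theorem 3.1** *Suppose that the asymmetry graph of a net with $p$ units is a pseudoforest, and that its components with a cycle contain $\kappa$ units altogether. Let $B=14\|w\|+2p$. Then from any initial state the net enters, within $(pB+1)2^{\kappa+1}$ steps, a cycle of length at most $2^{\kappa+1}$.*

*Proof.* Put $a_{ij}=\min(w_{ij},w_{ji})$ and $d_{ij}=w_{ij}-a_{ij}\ge0$. The matrix $(a_{ij})$ is symmetric, and $d_{ij}+d_{ji}$ is the number of edges between $i$ and $j$. For $t\geq 1$ define

$$E(t)=-\sum_{i,j}a_{ij}s_i(t)s_j(t-1)+\sum_i\left(h_i-\tfrac12\right)\bigl(s_i(t)+s_i(t-1)\bigr).$$

The first sum varies by at most $2\|w\|$, and the second by at most $2\|w\|+p$. Writing $\Delta_i(t)=s_i(t+1)-s_i(t-1)$, we have

$$E(t+1)-E(t)=-\sum_i\Delta_i(t)\Bigl(\sum_jw_{ij}s_j(t)-h_i+\tfrac12\Bigr)+\sum_{i,j}d_{ij}s_j(t)\Delta_i(t).$$

The expression in large parentheses is at least $\frac12$ if $s_i(t+1)=1$, and at most $-\frac12$ otherwise. Fix $T$, and put

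$$f_i=\sum_{t=1}^T|\Delta_i(t)|,\qquad \omega_{ij}=\sum_{t=1}^Ts_j(t)\Delta_i(t).$$

Summing over $t$ gives

$$\tfrac12\sum_if_i\le 4\|w\|+p+\sum_{i,j}d_{ij}\omega_{ij}.\tag{1}$$

The sum $\sum_t\Delta_i(t)$ telescopes to a number between $-2$ and $2$. So each of the values $+1$ and $-1$ occurs at most $f_i/2+1$ times among the $\Delta_i(t)$, and $|\omega_{ij}|\le f_i/2+1$. The sum $\omega_{ij}+\omega_{ji}$ also telescopes: it is the total change of $s_i(t)s_j(t-1)+s_j(t)s_i(t-1)$, and hence is at most 2. Thus $\omega_{ij}\le 2+|\omega_{ji}|\le f_j/2+3$, and altogether

$$\omega_{ij}\le\tfrac12\min(f_i,f_j)+3.$$

The asymmetry graph has at most $\|w\|$ edges. Counting them with multiplicity, we obtain from (1)

$$\sum_if_i-\sum_{\text{edges }ij}\min(f_i,f_j)\le B.\tag{2}$$

Let $U_\lambda=\{i: f_i\ge\lambda\}$, and let $e(U_\lambda)$ be the number of edges within this set. The left side of (2) equals $\sum_{\lambda\ge1}(|U_\lambda|-e(U_\lambda))$. In a pseudoforest every term of this sum is nonnegative. A term is positive whenever $U_\lambda$ meets a component that is a tree, isolated vertices included. Hence $f_i\le B$ for every unit $i$ in a tree component, whatever the value of $T$.

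Consequently there are at most $pB$ times $t$ at which $\Delta_i(t)\ne0$ for some such unit. Divide time into blocks of length $2^{\kappa+1}$. One of the first $pB+1$ blocks, say $t+1,\dots,t+2^{\kappa+1}$, contains none of these times. The $2^\kappa+1$ states $s(t),s(t+2),\dots,s(t+2^{\kappa+1})$ then agree outside a set of $\kappa$ units, so two of them coincide. □

In particular, the period-two theorem for symmetric nets extends to all nets whose asymmetry graph is a forest, of any size.

**Corollary 3.2** *If $G$ is a pseudoforest, then* $\mathrm{PNETS}(G,\mathrm{small})=\mathrm{P/poly}$.

*Proof.* Here $\kappa$ is bounded by the number of vertices of $G$. Given the net as advice, we can therefore simulate it in polynomial time until it repeats a state. The reverse inclusion holds already for symmetric nets. □

## 4 Simulating Turing Machines with Almost Symmetric Nets

We now show that one surplus edge is enough for general computation.

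**Theorem 4.1** *If $G$ is not a pseudoforest, then* $\mathrm{PNETS}(G,\mathrm{small})=\mathrm{PSPACE/poly}$. *The nets can be chosen to converge on all inputs, and to have all weights $w_{ij}$ bounded in absolute value by a constant depending only on $G$.*

The construction has two parts: an oscillator that uses its asymmetry without waste, and a representation of programs in which every step is the resolution of a tie.

### The oscillator

The oscillator follows the state sequence of a twisted ring counter.

**Lemma 4.2** *Let $G_1$ be a multigraph with equally many vertices and edges, and let $P\ge2$. Let $\pi$ map its vertices onto $\{1,\dots,P\}$, taking each value at most twice and taking different values on adjacent vertices. Then there is a net with asymmetry graph $G_1$ and no self-connections in which, starting from the zero state, unit $i$ is on exactly at the times congruent to $\pi(i),\dots,\pi(i)+P-1$ modulo $2P$.*

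*Proof.* Let $m_{ij}$ be the edge multiplicities. We first find integers $g_{ij}$, vanishing when $\pi(i)=\pi(j)$, such that

$$g_{ij}+g_{ji}=m_{ij},\qquad \sum_jg_{ij}=1.$$

Start with any solution of the first set of equations. Its row sums add up to the number of edges, which is the number of rows. If $\pi(i)\ne\pi(j)$, adding 1 to $g_{ij}$ and subtracting 1 from $g_{ji}$ transfers one unit from row $j$ to row $i$. These pairs form a connected graph, so all row sums can be made 1.

For $1\le\rho\le P-1$, let $\Gamma_i(\rho)$ be the sum of $g_{ij}$ over those $j$ for which $\pi(i)-\pi(j)$ is congruent to one of $1,\dots,\rho$ modulo $P$. Then $\Gamma_i(P-1)=1$. We arrange that all $\Gamma_i(\rho)\ge1$, which is already so if $P=2$. For $P\ge3$, put $\mu_i=2/|\pi^{-1}(\pi(i))|$. Whenever $\pi(j)\equiv\pi(i)-1 \pmod P$, add $J\mu_i\mu_j$ to $g_{ij}$ and subtract it from $g_{ji}$. This preserves both sets of equations, and increases $\Gamma_i(\rho)$ by $2J\mu_i$ for $\rho\le P-2$. So a large integer $J$ will do.

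Define the weights by $e_{ij}=g_{ij}$ if $\pi(j)<\pi(i)$, and $e_{ij}=-g_{ij}$ otherwise. Then $|e_{ij}-e_{ji}|=m_{ij}$. Each row sum of $e$ is odd, so the threshold $h_i=(1+\sum_je_{ij})/2$ is an integer. In terms of $\sigma_j=2s_j-1$, unit $i$ is on at the next step if and only if $\sum_je_{ij}\sigma_j>0$.

Consider the claimed trajectory, extended periodically to all integer times. At time $\pi(i)-1$ the sum $\sum_je_{ij}\sigma_j$ equals $\sum_jg_{ij}=1$. At time $\pi(i)-1-\rho$, where $1\le\rho\le P-1$, exactly the units counted in $\Gamma_i(\rho)$ have the opposite state, and the sum equals $1-2\Gamma_i(\rho)<0$. Thus unit $i$ behaves as claimed during $P$ consecutive steps. The other $P$ steps follow from $\sigma(t+P)=-\sigma(t)$. □

Applied to a cycle of length $P$, the lemma gives period $2P\geq4$. So forests are the only asymmetry graphs that force periods of at most two.

For an example, take a triple edge between $a$ and $b$, together with an isolated vertex $\ell$. One solution is

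$$e_{ab}=e_{\ell b}=e_{b\ell}=1,\qquad e_{ba}=-2,\qquad h_a=h_\ell=1,\qquad h_b=0,$$

under which $(s_b,s_a,s_\ell)$ runs through $000,100,111,011$. We shall replace the unit $\ell$ by a computer.

### Programs

A *program* has read-only input bits $x_1,\dots,x_n$, work bits $m_1,\dots,m_r$ that are initially zero, and a directed graph of *labels*. A label may carry a *condition*, stating that a particular bit has a particular value. An absent condition counts as true. Some labels with conditions on work bits are *writers*, and all other labels are *plain*.

If the current label is a writer and its condition holds, the next step is a *write*, which complements the bit in question and keeps the label. Otherwise the next step is a *move* to the successor whose condition holds. We require the following.

- **(P1)** With directions ignored, the graph has no cycle of length at most three.
- **(P2)** A writer with condition $m_j=b$ has exactly one predecessor and one successor. Both are plain, with conditions $m_j=b$ and $m_j=1-b$, respectively.
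- **(P3)** There are distinct start and halt labels, without conditions. The halt label has no successor. Whenever a move is due at any other label, exactly one successor has a true condition.

An ordinary program, made of bit tests, assignments of constants and jumps, can be put in this form with linear overhead. Give each instruction an entry label without a condition. For a test, give this label two successors with opposite conditions. For $m_j:=1-b$, give it one successor with condition $m_j=1-b$, and another that begins the three-label path described in (P2). Join the end of each branch to the appropriate entry label by a path through two new labels without conditions.

A polynomial space machine with advice can be simulated by repeatedly evaluating a polynomial size circuit for its next configuration. Hence every language in PSPACE/poly has programs of polynomial size that halt on all inputs and leave the answer in $m_1$.

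Call the pairs $(j,0)$ and $(j,1)$ the *rails* of the bit $m_j$, and call labels and rails *nodes*. We identify a configuration with the set $C$ consisting of the current label and the rails $(j,m_j)$. It has $c=r+1$ elements, and a step exchanges one of them. A plain label with condition $m_j=b$ *forbids* the rail $(j,1-b)$. A writer with this condition has *old rail* $(j,b)$ and *new rail* $(j,1-b)$.

We define a matrix $M$ and a vector $\theta$, indexed by nodes. The labels form one *group*, and the two rails of each bit form a group. The basic values are $\theta_v=1$ and

$$M_{vu}=\begin{cases}2&\text{if }u=v,\\ 1&\text{if }u\to v\text{ is an arc},\\-1&\text{for other pairs in the same group},\\0&\text{for pairs in different groups.}\end{cases}$$

They are modified in two ways:

- If $q$ forbids $v$, set $M_{qv}=M_{vq}=-1$.
- If $q$ is a writer with old rail $u$ and new rail $u'$, set $M_{qu}=M_{u'q}=2$, $M_{qq}=4$ and $\theta_q=3$.

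Fix an input. Let $\iota_v=1$ if $v$ is a label with a false condition on an input bit, and $\iota_v=0$ otherwise. For a set $X$ of nodes put

$$\Phi_v(X)=\sum_{u\in X}M_{vu}-\theta_v-\iota_v,\qquad \Psi_v(X)=\sum_{u\in X}M_{uv}-\theta_v .$$

Both are negative when $X=\emptyset$. We write $\{\Phi(X)>0\}$ for $\{v:\Phi_v(X)>0\}$, and similarly for other inequalities.

**Lemma 4.3** *Let $C$ be a configuration in the computation, let $C'$ be the next one, and let $D=C\cup C'$. Then*

$$\begin{array}{lll}\{\Phi(C)>0\}=C,\quad&\{\Phi(C)\ge0\}=D,\quad&\{\Psi(C)>0\}=C,\\[2pt] \{\Phi(D)>0\}=C',&\{\Phi(D)\ge0\}=D,&\{\Psi(D)\ge0\}=D.\end{array}$$

*If $C$ is the halting configuration, the first row holds with $D=C$.*

*Proof.* The basic values of $M$ and $\theta$ give the following contributions within each group. The second line uses (P1).

| Nodes of $X$ in the group | Contribution to $\Phi$ | Contribution to $\Psi$ |
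|---|---|---|
| one label $q$ | 1 at $q$; 0 at its successors; $-2$ elsewhere | 1 at $q$; 0 at its predecessors; $-2$ elsewhere |
| two labels $q\to q'$ | 0 at $q$; 2 at $q'$; at most $-1$ elsewhere | 2 at $q$; 0 at $q'$; at most $-1$ elsewhere |
| one rail | 1 at it; $-2$ at the other | the same |
| both rails | 0 at both | the same |

The modifications and $\iota$ add the following corrections, where brackets denote truth values.

- A plain label receives $-1$ in both $\Phi$ and $\Psi$ if it forbids a rail in $X$, and $-1$ in $\Phi$ if its input condition is false.
- A writer $q$ with old rail $u$ and new rail $u'$ receives $2([q\in X]+[u\in X]-1)$ in $\Phi$, and $2([q\in X]+[u'\in X]-1)$ in $\Psi$.
- A rail receives $-1$ in both $\Phi$ and $\Psi$ for each label in $X$ that forbids it. It receives $+2$ in $\Phi$ if it is the new rail of a writer in $X$, and $+2$ in $\Psi$ if it is the old rail of one.

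A label outside $X$ never receives a positive correction. Also, the condition of a plain label is true whenever that label is current, since bits change only at writers.

Consider first $X=C$, with current label $q$. No node of $C$ receives a negative correction, so $\Phi$ and $\Psi$ are positive on $C$. Both are nonpositive elsewhere. At a label other than $q$, the correction to $\Phi$ is zero exactly if its condition holds. So $\Phi$ vanishes at the target of the move if a move is due, and at no other label; if a write is due, the only successor has a false condition by (P2). At a rail outside $C$, $\Phi$ vanishes exactly if it is the new rail of $q$, in which case a write is due. This proves the first row.

Next let $X=D$, and suppose the step is a move from $q$ to $q'$. If $q$ is a writer it has already written, and if $q'$ is a writer it has not. At most one of them is a writer, and neither forbids a rail in $D$. Hence

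$$\Phi_q=0,\qquad\Phi_{q'}\ge2,\qquad\Psi_q\ge2,\qquad\Psi_{q'}=0.$$

Both functions are negative at all other labels, and positive at the rails in $D$. A rail outside $D$ can receive $+2$ in $\Phi$ only as the new rail of $q'$. In that case $q$ forbids it by (P2), and its total is $-1$. It can receive $+2$ in $\Psi$ only as the old rail of $q$. In that case $q'$ forbids it, and the total is again $-1$.

Finally suppose the step is a write at $q$. Then $\Phi_q=\Psi_q=3$. The predecessor and the successor of $q$ each forbid a rail in $D$, so both functions are negative at all other labels. The pair $(\Phi,\Psi)$ equals $(0,2)$ at the old rail and $(2,0)$ at the new rail. The other rails receive no correction. In both cases the second row follows. □

### The simulation

*Proof of Theorem 4.1.* Only the inclusion of PSPACE/poly needs proof. Take a program as above, with computation $C_0,C_1,\dots$ on input $x$.

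The graph $G$ has a subgraph with $k$ vertices and $k+1$ edges, for some $k\ge2$. We call these vertices *clock units*, and add an isolated vertex $\ell$. Let $P$ be whichever of $k$ and $k+1$ is even. Let $\pi$ take the values $1,\dots,k$ on the clock units, and set $\pi(\ell)=P$. Lemma 4.2 gives an oscillator with weights $e_{ij}$ and thresholds $h_i$, in which $\ell$ is alternately off for $P$ steps and on for $P$ steps. Write $e_i=e_{i\ell}=e_{\ell i}$, and let

$$\eta=\sum_ie_is_i-h_\ell$$

be the excitation of $\ell$. Choose an integer $K$ that exceeds $|\eta|$ in all states.

Replace $\ell$ by two units $y_v$ and $z_v$ for each node $v$, both with threshold $K\theta_v+h_\ell$. Connect $y_v$ and $z_u$ with weight $KM_{vu}$. Connect each of the new units to each clock unit $i$ with weight $e_i$, and change the threshold of $i$ to $h_i+ce_i$. All these connections are symmetric, even though $M$ is not.

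Each input unit has self-connection 1 and threshold 1. If label $v$ has condition $x_i=0$, connect $y_v$ to input unit $i$ with weight $-K$. If it has condition $x_i=1$, use weight $K$ and raise the threshold of $y_v$ by $K$. An input unit keeps its value as long as $y_v$ is on only for labels $v$ whose input condition is true, because these connections then only reinforce that value.

Let $Y$ and $Z$ be the sets of nodes whose $y$-units and $z$-units, respectively, are on. The excitations are

$$\begin{aligned}&K\Phi_v(Z)+\eta&&\text{at }y_v,\\&K\Psi_v(Y)+\eta&&\text{at }z_v,\\&\textstyle\sum_{j\ne\ell}e_{ij}s_j+e_i(|Y|+|Z|-c)-h_i&&\text{at clock unit }i.\end{aligned}$$

Initially $Y=C_0$, $Z=\emptyset$, and the clock units are off. For $t=2Pa+b$ with $0\le b<2P$, put

$$X(t)=\begin{cases}C_a&\text{if }b<P,\\C_a\cup C_{a+1}&\text{if }b\ge P.\end{cases}$$

We claim that, as long as the program runs, the input units hold $x$, the clock units behave as in the oscillator, and $(Y,Z)$ equals $(X(t),\emptyset)$ at even times and $(\emptyset,X(t))$ at odd times.

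Assume this at time $t$. The input units keep their values. The number $|Y|+|Z|-c$ equals the state $s_\ell(t)$ in the oscillator, so the clock units make the correct transition. Moreover, $\eta\ge0$ if and only if $s_\ell(t+1)=1$. By the choice of $K$, the next value of $Y$ is therefore $\{\Phi(Z)\ge0\}$ if $s_\ell(t+1)=1$, and $\{\Phi(Z)>0\}$ otherwise. The next value of $Z$ is determined in the same way by $\Psi(Y)$. In particular, the side that is updated from the empty set is empty.

If $t$ is odd, the four possible values of $(s_\ell(t),s_\ell(t+1))$ correspond to the four identities for $\Phi$ in Lemma 4.3, and each gives $Y=X(t+1)$. If $t$ is even, then $s_\ell(t+1)=s_\ell(t)$ because $P$ is even, and the two identities for $\Psi$ give $Z=X(t+1)$. This proves the claim.

It remains to stop the net. Let $L$ be a large constant and $\Lambda=(2k+2)L$. Put $\varepsilon_i=1$ if $e_i\ge0$, and $\varepsilon_i=-1$ otherwise. Add a unit $H$ and an output unit $O$, both initially off.

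- Unit $H$ has self-connection $\Lambda$ and threshold $kL+1-cL$. It is connected to $y_{\rm halt}$ with weight $\Lambda-L$, to all other $y$- and $z$-units with weight $-L$, and to clock unit $i$ with weight $-\varepsilon_iL$.
- Unit $O$ has self-connection 2 and threshold 2. It is connected with weight 1 to $H$, and to the $z$-unit of the rail that represents $m_1=1$.

The excitation of $H$ is

$$\Lambda([\mathrm{halt}\in Y]+s_H)-L(|Y|+|Z|-c)-L\sum_i\varepsilon_is_i-kL-1+s_O .$$

Both new units stay off up to the first time $t_0$ at which $\mathrm{halt}\in Y$. So the claim remains valid through time $t_0+1$. At that time $H$ turns on, and it stays on as long as $|Y|+|Z|\le c+1$.

Whenever $Y$ and $Z$ have at most two nodes in each group, the excitations of the $y$- and $z$-units are bounded in absolute value by a constant depending only on $G$, apart from the contribution of $H$. So for large enough $L$, from time $t_0+2$ on, $y_{\rm halt}$ is on and all other $y$- and $z$-units are off. Since $|Y|+|Z|-c\le1$, the excitation of clock unit $i$, multiplied by $\varepsilon_i$, is at most a constant minus $L$. Thus the clock units also assume fixed states at time $t_0+2$. Unit $O$ turns on at that time if and only if $m_1=1$, and then keeps its state. The input units are undisturbed, since the halt label has no condition.

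The net has therefore converged with the correct output. Its size is linear in the number of labels and bits, and its weights are bounded in terms of $G$ alone. The only asymmetric pairs are among the clock units. □

A multigraph with at most two edges is a pseudoforest, and a triple edge is not. This gives the result announced at the outset.

**Corollary 4.4** *Nets of polynomial size and weight with $\sum_{i<j}|w_{ij}-w_{ji}|\le2$ recognize exactly* P/poly. *Nets of polynomial size obtained from Hopfield nets with bounded weights by changing one weight by 3 recognize exactly* PSPACE/poly.

For the triple edge, the simulation takes four updates per program step. Two further consequences hold for every fixed $G$ that is not a pseudoforest. First, a program that increments an $r$-bit counter forever yields a net with $O(r)$ units, bounded weights, and period at least $2^r$. Second, the construction can be carried out in polynomial time, so deciding acceptance for such nets is PSPACE-complete.

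## 5 Asynchronous Updates and Distributed Asymmetry

The preceding simulation uses synchrony to let the $y$-units and the $z$-units share the role of one oscillator unit. With one more edge this is unnecessary. A *fair schedule* updates an arbitrary set of units at each step, and updates every unit infinitely often. A unit is *unstable* if updating it would change its state.

**Theorem 5.1** *Let $G$ have a subgraph with $k$ vertices and $k+2$ edges, such as a quadruple edge. Then every language in* PSPACE/poly *is recognized by nets of polynomial size, with bounded weights and asymmetry graph contained in $G$, that converge to the correct output under every fair schedule.*

*Proof.* Add two isolated vertices $\ell$ and $\ell'$ to the subgraph. Apply Lemma 4.2 with $P=k+2$ and a bijection $\pi$ such that $\pi(\ell)=k+1$ and $\pi(\ell')=k+2$. In each state of the resulting oscillation exactly one unit is unstable, and $\ell'$ always changes immediately after $\ell$. Let $K$ exceed the absolute values of all excitations in the oscillator.

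Replace $\ell$ by the units $y_v$ and $\ell'$ by the units $z_v$, each inheriting the connections to the clock units. Connect $y_v$ and $z_u$ with weight $KM_{vu}+e_{\ell\ell'}$. Give $y_v$ the threshold $K\theta_v+h_\ell+ce_{\ell\ell'}$, give $z_v$ the threshold $K\theta_v+h_{\ell'}+ce_{\ell\ell'}$, and give clock unit $i$ the threshold $h_i+ce_{i\ell}+ce_{i\ell'}$. Attach the input units as before.

Now $|Y|-c$ and $|Z|-c$ play the roles of $s_\ell$ and $s_{\ell'}$. The excitation of $y_v$ is $K\Phi_v(Z)$ plus that of $\ell$, and the excitation of $z_v$ is $K\Psi_v(Y)$ plus that of $\ell'$. Start with $Y=Z=C_0$ and the clock units off. By Lemma 4.3, one period of the oscillator takes $(Y,Z)$ through

$$(C,C),\quad(D,C),\quad(D,D),\quad(C',D),\quad(C',C').$$

Indeed, the four identities for $\Phi$ cover the updates of $Y$. The excitation of $\ell'$ is nonnegative exactly when $s_\ell=1$, that is, when $Y=D$, so the two identities for $\Psi$ cover the updates of $Z$.

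Each of these transitions changes one unit. Thus at most one unit of the net is unstable at any time, and all fair schedules produce the same sequence of state changes. In the halting configuration we have $\{\Phi(C)\ge0\}=C$. So when $\ell$ is due to turn on, no unit is unstable, and the net has converged. The output unit is the $y$-unit of the rail representing $m_1=1$. □

We return to synchronous updates, and bound the asymmetry at each unit instead of fixing $G$. The boundary is again sharp. The construction uses the movement of activity along one-way arcs in an otherwise mutually inhibitory net, as in the networks of Morrison *et al.* (2024), and resembles the token sliding puzzles of Hearn and Demaine (2005).

**Theorem 5.2** *Nets of polynomial size and weight with $\max_i\sum_j|w_{ij}-w_{ji}|\le1$ recognize exactly* P/poly. *If the bound is 2, they recognize exactly* PSPACE/poly, *even with weights in $\{-1,0,1\}$.*

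*Proof.* In the first case the asymmetry graph is a forest, and Theorem 3.1 applies with $\kappa=0$.

For the second case, consider computations on work bits $m_1,\dots,m_r$, initially zero, that proceed in rounds. In each round, for $j=1,\dots,r$ in order, $m_j$ is replaced by the NOR of a fixed set $A_j$ of input bits and other work bits. The computation stops after the first round that leaves $m_r=1$, with its answer in a designated bit. Such computations of polynomial size recognize every language in PSPACE/poly: encode the initial machine configuration by zeros, and let a round evaluate a NOR circuit for the next configuration, copy the result back, and compute the halting flag.

A *ring* is a cyclically ordered set of at least four units with threshold 0. Each unit inhibits, with weight $-1$, every other unit of its ring except its successor. Its asymmetry graph is a cycle. A ring unit is on at the next step exactly if no active unit inhibits it. So if $v$ alone is active in a ring and has successor $v^+$, the active set passes through $\{v\},\{v,v^+\},\{v^+\}$ in the absence of outside inhibition. It stays at $\{v\}$ if $v^+$ is inhibited from outside and $v$ is not.

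For each bit $m_j$ take a ring $(0_j,\alpha_j,1_j,\beta_j)$. Take also a clock ring made of $2r$ *windows* of three consecutive units, followed by one unit $\gamma$. The windows are named clear-1, set-1, …, clear-$r$, set-$r$, in this order. Input units have self-connection 1 and threshold 1. Add connections of weight $-1$:

- between $\beta_j$ and all clock units outside clear-$j$;
- between $\alpha_j$ and all clock units outside set-$j$;
- between $\alpha_j$ and each unit $1_i$ with $m_i\in A_j$, and each input unit whose bit is in $A_j$;
- between $\gamma$ and $1_r$.

Initially the units $0_j$ and the first clock unit are active. Let $u_1,u_2,u_3$ be the window set-$j$, and $u_4$ the next clock unit. Suppose $u_1$ is the only active clock unit, each bit ring rests at its 0 or 1 unit, and ring $j$ is at $0_j$. If all bits in $A_j$ are zero, the active sets develop as follows.

| Step | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
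|---|---|---|---|---|---|---|---|
| Clock | $u_1$ | $u_1u_2$ | $u_2$ | $u_2u_3$ | $u_3$ | $u_3u_4$ | $u_4$ |
| Ring $j$ | $0_j$ | $0_j\alpha_j$ | $\alpha_j$ | $\alpha_j1_j$ | $1_j$ | $1_j$ | $1_j$ |

If some bit in $A_j$ is one, ring $j$ stays at $0_j$ and the clock advances in the same way. The other bit rings are held at rest by the clock. Neither they nor the inputs are disturbed by $\alpha_j$, since it turns on only when the units representing $A_j$ are all off. In the same way, the window clear-$j$ takes ring $j$ from $1_j$ through $\beta_j$ to $0_j$, or leaves it at $0_j$.

The only exception to the table occurs when $u_4=\gamma$ and $m_r=1$. Then $\gamma$ is inhibited, and the state at step 4 is a fixed point. If $m_r=0$, the clock passes through $\gamma$ and starts the next round. So the net carries out the computation, and the 1 unit of the answer bit serves as the output. □

The asymmetry graphs in this construction are pseudoforests of growing size. So Corollary 3.2 does not extend to arbitrary sequences of pseudoforests, unless P/poly = PSPACE/poly.

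## 6 Conclusion and Open Problems

We have classified the fixed multigraphs $G$ according to the power of synchronous nets of polynomial size and weight whose asymmetry is confined to $G$. Pseudoforests give P/poly, and all other multigraphs give PSPACE/poly. In particular, altering one weight by 3 does as much for a Hopfield net with small weights as allowing exponentially large weights throughout.

Some questions remain. For nets that must work under every fair schedule, we have shown that a change by 4 suffices, but have not determined whether 3 does. We have also been free to choose the signs of the differences $w_{ij}-w_{ji}$, and it would be interesting to classify the nets in which the matrix of these differences is prescribed exactly. Finally, our clock units are connected to almost the whole net. We do not know whether a bounded amount of asymmetry still gives PSPACE/poly when both the weights and the number of connections at each unit are bounded.
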